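# Pseudomonotone maps in $\mathbb{R}^n$ without the cutting plane property: convergence or rigid rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudomonotone, upper semicontinuous map with nonempty, convex, compact values on a closed convex subset of $\mathbb{R}^n$, whose variational inequality problem has a solution. Convergence of descent methods is usually secured through the cutting plane property, by assuming that $T$ is paramonotone or pseudomonotone$_*$. We determine what happens without this assumption. There is a single skew-symmetric matrix $A$ such that every trajectory of the projected dynamical system is asymptotic, up to a change of time, to a rotation $c+e^{-sA}v$ about a solution $c$. The same holds for the Euclidean proximal point algorithm with nonsummable stepsizes, and for the projection algorithm with nonsummable stepsizes and square summable steps. This extends the finite-dimensional case of the Dafermos–Slemrod theorem from monotone to pseudomonotone maps. We deduce a necessary and sufficient condition for convergence and, for continuous single valued maps, an ergodic theorem. The rigidity result fails for quasimonotone maps.

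**Keywords:** Variational inequality; Pseudomonotone map; Cutting plane property; Maximum principle sufficiency; Projected dynamical system; Ergodic theorem.

**Mathematics Subject Classification 2020:** 49J40; 47H05; 34A60; 65K15.

# 1 Introduction

The simplest method for a variational inequality problem (VIP) with map $T$ takes a step against $T$ and projects back onto the feasible set. It does not solve every monotone problem: if $T$ is the rotation of the plane by a right angle, the iterates circle around the solution. Bruck [7] excluded such behavior by the condition now called paramonotonicity, which was later generalized to pseudomonotonicity$_*$ [10, 13]. What these conditions supply is the cutting plane property (CPP). Hadjisavvas and Schaible [14] showed that for pseudomonotone maps the CPP is equivalent to the maximum principle sufficiency (MaxPS), and used it in a cutting plane algorithm and a proximal point algorithm.

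These are sufficient conditions, and they leave open what they guard against. Is rotation the only way in which a pseudomonotone problem can defeat descent, or can there be limit cycles of other shapes, or chaos?

For monotone maps the answer is classical. Dafermos and Slemrod [11] proved that a contraction semigroup in a Hilbert space acts on each of its limit sets by affine isometries; see [15] for related results on saddle point dynamics. The solution at the center is recovered by averaging [4, 8]. These results use the additive form of monotonicity, which makes the distance between two trajectories at equal times nonincreasing. That property is lost as soon as $T$ is multiplied by a positive function. Methods that alter the motion by an extra step can dispense with the CPP (see [1, 16]), but they do not describe the unaltered motion. To our knowledge, its limit sets have not been determined for pseudomonotone maps.

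We show that rotation is the only obstruction. We work in $\mathbb{R}^n$ with the Euclidean distance, under assumption (H) below. Section 2 studies the invariant sets of the projected dynamical system. In Section 3 we prove that all of them are carried by one rigid rotation (Theorem 10). The idea is that a single nonconvergent trajectory forces, for topological reasons, a whole ball of some subspace to consist of recurrent points. On this ball pseudomonotonicity becomes a symmetric incidence relation, and projective geometry then produces a matrix. In Section 4 we obtain the asymptotic behavior of the projection and proximal point algorithms, and an ergodic theorem for continuous single valued maps. Section 5 gives the exact condition that replaces pseudomonotonicity$_*$ for these algorithms.

We write $P_K$ for the projection onto a closed convex set $K$, $N_K(x)$ for its normal cone, $\operatorname{ri}K$ for its relative interior, and $\bar B(x,r)$ for a closed ball. The set of positive multiples of the elements of a set $U$ is $\mathbb{R}_{++}U$. The solution set $S(T,K)$ consists of the points $x\in K$ such that

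$$\exists x^*\in T(x):\ \langle x^*,y-x\rangle\ge 0\quad\text{for all }y\in K. \tag{VIP}$$

**Definition 1** *A map $T:K\to2^{\mathbb{R}^n}$ is pseudomonotone if, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$, the inequality $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$.*

Unless stated otherwise, we assume:

**(H)** *$K\subseteq\mathbb{R}^n$ is closed and convex; $T:K\to 2^{\mathbb{R}^n}$ is pseudomonotone and upper semicontinuous (usc), with nonempty, convex, compact values; and $S:=S(T,K)\neq\emptyset$.*

Then $T$ is bounded on bounded sets. The map $F=T+N_K$ has closed graph and convex values, and $S$ is its set of zeros. It follows directly from the definitions that $F$ is pseudomonotone. In particular,

$$\langle u,x-z\rangle\ge0\quad\text{for all }z\in S,\ x\in K,\ u\in F(x). \tag{1}$$

As is well known, $S$ coincides with the set of Minty solutions, so it is closed and convex. For $z\in S$, the set of maximizers in the dual gap function is

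$$\Lambda(z)=\{x\in K:\ \langle x^*,x-z\rangle=0\text{ for some }x^*\in T(x)\}.$$

MaxPS means that $\Lambda(z)=S$ for all $z\in S$. It is equivalent to the CPP, and it holds for pseudomonotone$_*$ maps [14, Proposition 7 and Corollary 8].

**Definition 2** *A trajectory is a locally Lipschitz curve $x$ in $K$, defined on an interval, such that $-\dot x(t)\in F(x(t))$ for almost all $t$. It is complete if the interval is $\mathbb{R}$. A nonempty compact set $M\subseteq K$ is invariant if each of its points lies on a complete trajectory contained in $M$. An invariant set is minimal if it has no proper invariant subset.*

Thus $\{z\}$ is invariant if and only if $z\in S$. Besides the Brouwer degree, we will use four classical facts. In the first three, $G$ is usc with nonempty, convex, compact values.

**(F1)** If $C$ is nonempty, convex and compact, then $S(G,C)\neq\emptyset$. This follows from Kakutani's theorem.

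**(F2)** On a compact set, for every $\varepsilon>0$, there is a continuous function whose graph lies within $\varepsilon$ of the graph of $G$ [3, Section 1.12].

**(F3)** Suppose that on a bounded interval $x_j\to x$ uniformly, $u_j\to u$ weakly in $L^2$, and the distance from $(x_j(t),u_j(t))$ to the graph of $G$ tends to $0$ almost everywhere. If $G$ has closed domain, then $u(t)\in G(x(t))$ almost everywhere [3, Section 1.4].

**(F4)** A bijection of a real projective space of dimension at least $2$ that preserves collinearity is induced by an invertible linear map [2, Chapter II].

# 2 Invariant sets

Consider points $x_k\in K$ and numbers $t_k>0$ with

$$x_{k+1}=P_K(x_k-t_ku_k). \tag{2}$$

Join $x_k$ to $x_{k+1}$ by a segment traversed at constant speed in time $t_k$. We call the resulting curve an *$\varepsilon$-polygon* if, for all $k$, $t_k\le\varepsilon$ and $(x_k,u_k)$ lies within $\varepsilon$ of the graph of $T$. The next lemma is standard (compare [3, 5]).

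**Lemma 3** *(i) Let $x^j$ be trajectories, or $\varepsilon_j$-polygons with $\varepsilon_j\to0$, lying in a fixed bounded set. Assume that their domains eventually contain each compact subinterval of an interval $I$. Then they have a common Lipschitz constant, and a subsequence converges locally uniformly on $I$ to a trajectory.*

*(ii) If $x$ is a complete trajectory, every limit point of $(x(0)-x(t))/t$ as $t\to0$ belongs to $F(x(0))$.*

*(iii) Every point of $K$ is the initial point of a trajectory defined on $[0,\infty)$.*

**Proof.** (i) Along a trajectory write $-\dot x(t)=x^*+w$ with $x^*\in T(x(t))$ and $w\in N_K(x(t))$. The function $\langle w,x(\cdot)\rangle$ has a maximum at $t$, so $\langle w,\dot x(t)\rangle=0$. Hence

$$\|\dot x\|^2=-\langle x^*,\dot x\rangle,\qquad \|\dot x\|^2+\|w\|^2=\|x^*\|^2. \tag{3}$$

For a suitable $L$ we thus have $-\dot x\in F_L(x):=T(x)+(N_K(x)\cap\bar B(0,L))$, and $F_L$ is usc with convex, compact values. On the $k$th piece of a polygon, $-\dot x=u_k+w_k$ with $w_k\in N_K(x_{k+1})$ and $\|w_k\|\le\|u_k\|$. In both cases the speeds are bounded. We conclude by the Arzelà–Ascoli theorem, weak compactness and (F3). The latter is applied to $F_L$ for trajectories, and separately to $T$ and $N_K\cap\bar B(0,L)$ for polygons.

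(ii) The quotient is an average of elements of $F_L(x(s))$ with $|s|\le|t|$, and $F_L$ is usc with closed convex values.

(iii) Let $z\in S$, let the given point lie in $\bar B(z,\rho)$, and put $K'=K\cap\bar B(z,\rho+1)$. By (i), polygons for $(T,K')$ yield a trajectory for $(T,K')$ starting at that point. By (1), applied to $K'$, it stays in $\bar B(z,\rho)$. There $N_{K'}=N_K$, so it is a trajectory for $(T,K)$. ■

By Lemma 3(i), the sets of limit points of a bounded trajectory as $t\to+\infty$ and as $t\to-\infty$ are invariant. By the same lemma, the intersection of a chain of invariant sets is invariant. Hence every invariant set contains a minimal one.

The next lemma extends (1) from solutions to invariant sets. It combines pseudomonotonicity with the nearest point argument used in the theory of flow invariance [9].

**Lemma 4** *Let $M$ be invariant, let $x\in K$, and let $y$ be a nearest or a farthest point of $M$ from $x$. Then $\langle u,x-y\rangle\ge0$ for all $u\in F(x)$. Consequently, $\operatorname{dist}(\cdot,M)$ and $\max_{y\in M}\|\cdot-y\|$ are nonincreasing along every trajectory.*

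**Proof.** Take a complete trajectory $y(\cdot)$ in $M$ with $y(0)=y$, and set $v_t=(y-y(t))/t$. Then

$$\|x-y(t)\|^2=\|x-y\|^2+2t\langle v_t,x-y\rangle+O(t^2).$$

Let $t\to0^+$ if $y$ is nearest, and $t\to0^-$ if $y$ is farthest. Lemma 3(ii) gives $v\in F(y)$ with $\langle v,x-y\rangle\ge0$. The first assertion follows by pseudomonotonicity of $F$.

Let $\varphi(t)$ be the square of either function along a trajectory $x(\cdot)$. It is locally Lipschitz. If $y$ realizes $\varphi(t_0)$, then $\varphi(t)-\|x(t)-y\|^2$ has an extremum at $t_0$. So for almost all $t_0$ we get $\varphi'(t_0)=2\langle\dot x(t_0),x(t_0)-y\rangle\le0$. ■

For a minimal set $M$, let $c(M)$ be the center of the smallest ball containing it. This point is unique and belongs to $\operatorname{conv}M$. Put $E(M)=\operatorname{span}(M-c(M))$. The use of the center in (iii) below goes back to Edelstein [12].

**Proposition 5** *(i) Every bounded complete trajectory lies in a minimal set.*

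*(ii) If $M$ is minimal, a continuous function on $M$ that is nonincreasing along the trajectories in $M$ is constant. In particular, the distance to any invariant set is constant on $M$.*

*(iii) If $M$ is minimal, then $c(M)\in S$, and $S-S$ is orthogonal to $E(M)$.*

**Proof.** (i) The set of limit points as $t\to-\infty$ contains a minimal set $M$. The function $\operatorname{dist}(x(t),M)$ is nonincreasing and has lower limit $0$ at $-\infty$, so it vanishes.

(ii) By minimality, a trajectory in $M$ starting at any point accumulates at every point of $M$ as $t\to+\infty$.

(iii) The point $c(M)$ is the unique minimizer of $\max_{y\in M}\|\cdot-y\|$. By Lemma 4 a trajectory starting there is constant, so $c(M)\in S$. For $z,z'\in S$, both $\|\cdot-z\|^2$ and $\|\cdot-z'\|^2$ are constant on $M$. Hence $\langle\cdot,z-z'\rangle$ is constant on $\operatorname{conv}M$. ■

**Proposition 6** *If $M$ is minimal, $z\in S$ and $0<\lambda<1$, then $M'=z+\lambda(M-z)$ is minimal.*

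**Proof.** The set $M$ lies on a sphere with center $z$ and some radius $r$. For $y\in M$,

$$\|x-z\|\le\lambda r\ \text{ and }\ \|x-y\|\le(1-\lambda)r\iff x=z+\lambda(y-z). \tag{4}$$

By (4) and Lemma 4, a trajectory starting in $M'$ stays in $M'$. Hence $M'$ contains a minimal set $M''$. The distance to $M''$ is at most $(1-\lambda)r$ at some point of $M$, and therefore at all of them by Proposition 5(ii). Now (4) gives $M''=M'$. ■

For a monotone map, $c(M)$ is an average of $M$. No averaging is available to us yet, and we replace it by a fixed point argument.

**Proposition 7** *If $M$ is minimal, then $c(M)\in\operatorname{ri}\operatorname{conv}M$.*

**Proof.** We may assume that $c(M)=0$ and $M\neq\{0\}$. Put $C=\operatorname{conv}M$.

We first show that $S(T,C)=\{0\}$. If $p\in S(T,C)$, pseudomonotonicity gives $\langle u,y-p\rangle\ge0$ for $y\in C$ and $u\in F(y)$. By Proposition 5(ii), $\|\cdot-p\|$ is constant on $M$, as is $\|\cdot\|$. So $\langle p,\cdot\rangle$ is constant on $C$. Since $C$ contains $0$ and $p$, we get $p=0$.

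Let $h(p)=\max_{y\in M}\langle p,y\rangle$. If $p$ is in the closed convex cone generated by $M$ and $h(p)\le0$, then $\langle p,p\rangle\le0$. By compactness there is $\gamma>0$ such that $h(p)\ge\gamma\|p\|$ on this cone, and in particular on $C$. The map

$$Y(p)=\{y\in C:\langle p,y\rangle=h(p)\}$$

is usc with nonempty, convex, compact values. As $M$ lies on a sphere with center $0$, the set $Y(p)$ is the convex hull of the points of $M$ nearest to $p$. By Lemma 4,

$$\langle p^*,y-p\rangle\le0\quad\text{for all }p\in C,\ p^*\in T(p),\ y\in Y(p). \tag{5}$$

Suppose that $0\notin\operatorname{ri}C$. Then there are a unit vector $e$ and $b\in C$ such that $\langle e,\cdot\rangle\ge0$ on $C$ and $\beta:=\langle e,b\rangle>0$. Let $L>0$ be a bound for $T$ on $C$. For $\delta>0$ define

$$\theta(p)=\max\{0,1-\|p\|/\delta\},\qquad G(p)=p-(1-\theta(p))Y(p)-\theta(p)b+\tfrac{\delta}{L}T(p).$$

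By (F1) there is $p\in S(G,C)$. Write the corresponding element of $G(p)$ as $p-w+\frac\delta Lp^*$, where $w=(1-\theta)y+\theta b\in C$, $\theta=\theta(p)$ and $y\in Y(p)$. Testing the variational inequality at $w$ gives

$$\|p-w\|^2\le\tfrac\delta L\langle p^*,w-p\rangle. \tag{6}$$

If $\|p\|\ge\delta$, then $w=y$, and (5) and (6) give $p=w$. Then $p\in S(T,C)$, which is impossible.

Hence $\|p\|<\delta$, and (6) gives $\|w\|\le2\delta$. It follows that $\theta\beta\le\langle e,w\rangle\le2\delta$. For small $\delta$ this forces $\theta\le1/2$, so that $p\ne0$ and $\|y\|\ge h(p)/\|p\|\ge\gamma$. Therefore

$$2\delta\ge\|w\|\ge\gamma/2-2\delta\|b\|/\beta,$$

which is false for small $\delta$. ■

# 3 The rigidity theorem

Let $R$ be the union of all minimal sets. By Proposition 5(i), it is the set of points lying on bounded complete trajectories. Let $E$ be the sum of the subspaces $E(M)$ over all minimal sets $M$. By Proposition 5(iii), $E$ is orthogonal to $S-S$. The following proposition is the main step.

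**Proposition 8** *If $z\in\operatorname{ri}S$, then $R$ contains a neighborhood of $z$ in $z+E$.*

**Proof.** We may assume that $z=0$ and $E\ne\{0\}$. Then $S\subseteq E^\perp$. If $M$ is minimal with center $c$, there is $a>0$ with $-ac\in S$. Proposition 6, applied to this solution, shows that

$$\tfrac{a}{1+a}(M-c)\ \text{ is minimal.} \tag{7}$$

Hence there are minimal sets $M_1,\dots,M_m$, lying on spheres with center $c(M_i)=0$ and radii $r_i$, which together span $E$. Put $h(x)=\sum_i\max_{y\in M_i}\langle x,y\rangle$. By Proposition 7 there are constants $0<\gamma\le\Gamma$ with

$$\gamma\|P_Ex\|\le h(x)\le\Gamma\|P_Ex\|\quad\text{for all }x\in\mathbb{R}^n.$$

By the same proposition, the subset $\frac1m\sum_i\operatorname{conv}M_i$ of $K$ is a neighborhood of $0$ in $E$. Choose $0<\rho\le\gamma/m$ so small that $B:=E\cap\bar B(0,\rho)\subseteq K$ and $\operatorname{span}S\cap\bar B(0,\rho)\subseteq S$.

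By Lemma 4, the function

$$V(x)=\sum_{i=1}^m\left(r_i^2-\operatorname{dist}(x,M_i)^2\right)=2h(x)-m\|x\|^2$$

is nondecreasing along trajectories. On the relative boundary $\partial B$ we have $V\ge\gamma\rho$, while $V(x)\le2\Gamma\|P_Ex\|$ everywhere. Thus every trajectory starting on $\partial B$ satisfies

$$\|P_Ex(t)\|\ge\sigma:=\frac{\gamma\rho}{2\Gamma}\quad\text{for all }t\ge0. \tag{8}$$

Fix $q\in E$ with $\|q\|<\sigma$, and fix $\ell>0$. We claim that some trajectory starting in $B$ satisfies $P_Ex(\ell)=q$. Put $K'=K\cap\bar B(0,\rho+1)$, and let $g_N$ be given by (F2) for $T$ on $K'$ with $\varepsilon=1/N$. For $p\in B$, let $X_N(\cdot,p)$ be the polygon on $[0,\ell]$ defined by

$$x_0=p,\qquad x_{k+1}=P_{K'}\left(x_k-\tfrac{\ell}{N}g_N(x_k)\right).$$

The map $X_N$ is jointly continuous. As in the proof of Lemma 3(iii), limits of these polygons as $N\to\infty$ are trajectories for $(T,K)$. So (8) and Lemma 3(i) imply that, for large $N$, $P_EX_N(t,p)\neq q$ on $[0,\ell]\times\partial B$. Since $P_EX_N(0,\cdot)$ is the identity and $\|q\|<\rho$, the map $P_EX_N(\ell,\cdot):B\to E$ has degree $1$ at $q$. It therefore takes the value $q$, and the claim follows by letting $N\to\infty$.

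Extend the trajectories just found to $[0,\infty)$. By (1) they stay in $\bar B(0,\rho)$. Shifting time by $\ell$ and letting $\ell\to\infty$, we obtain a complete trajectory in $\bar B(0,\rho)$ with $P_Ex(0)=q$. It lies in a minimal set $M$ with some center $c$. Since $c\in E^\perp$ and $x(0)-c\in E$, we have $x(0)=c+q$ and $\|c\|\le\rho$. Thus $-c\in S$, and (7) with $a=1$ gives $q/2\in R$. ■

The next lemma is closely related to the theorem of Bianchi, Hadjisavvas and Schaible [6] on maps $T$ of $\mathbb{R}^n$ for which both $T$ and $-T$ are pseudomonotone. We give a direct proof.

**Lemma 9** *Let $U$ be a ball about $0$ in a Euclidean space $E\neq\{0\}$, with $0$ removed. Let $u:U\to E\setminus\{0\}$ satisfy, for all $p,q\in U$,*

$$\langle u(p),p\rangle=0,\qquad\langle u(p),q\rangle\ge0\ \Rightarrow\ \langle u(q),p\rangle\le0.$$

*Then there is an invertible skew-symmetric linear map $A:E\to E$ such that $u(p)$ is a positive multiple of $Ap$ for every $p\in U$.*

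**Proof.** Let $t>0$ and $p,-tp,q\in U$. If $\langle u(p),q\rangle\ge0$, then $\langle u(q),-tp\rangle\ge0$, and so $\langle u(-tp),q\rangle\le0$. Hence $u(-tp)$ is a negative multiple of $u(p)$. After normalization, $u$ therefore extends to an odd map on $E\setminus\{0\}$ that is constant on rays. Applying the hypothesis to $\pm q$, we find

$$\operatorname{sign}\langle u(p),q\rangle=-\operatorname{sign}\langle u(q),p\rangle. \tag{9}$$

Let $0\ne p\in\operatorname{span}\{p_1,\dots,p_k\}$. If $q\neq0$ is orthogonal to all $u(p_i)$, then $u(q)$ is orthogonal to all $p_i$, hence to $p$, and so $q\perp u(p)$. Thus $u(p)\in\operatorname{span}\{u(p_1),\dots,u(p_k)\}$. Moreover, the values of $u$ span $E$, because a vector $q\ne0$ orthogonal to all of them would have $u(q)=0$. Hence $u$ takes bases to bases. The map it induces on the projective space of $E$ is therefore injective and preserves collinearity.

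This map is also surjective. Given $w\ne0$, take a basis $\{q_i\}$ of $w^\perp$ and a vector $p\neq0$ orthogonal to all $u(q_i)$. By (9), $u(p)$ is parallel to $w$.

If $\dim E\ge3$, (F4) gives an invertible linear map $A$ with $u(p)=\lambda(p)Ap$ and $\lambda(p)\neq0$. If $\dim E=2$, the same holds with $A$ a rotation by a right angle. The case $\dim E=1$ cannot occur. Since $\langle Ap,p\rangle=0$, the map $A$ is skew-symmetric. By (9), $\lambda(p)\lambda(q)>0$ whenever $\langle Ap,q\rangle\neq0$. Any two nonzero vectors $p$ admit a common such $q$, so $\lambda$ has constant sign. We replace $A$ by $-A$ if necessary. ■

**Theorem 10** *Assume (H). There is a skew-symmetric $n\times n$ matrix $A$, with $S-S\subseteq\ker A$, that has the following properties.*

*(i) Every bounded complete trajectory has the form*

$$x(t)=c+e^{-s(t)A}v,$$

*where $c\in S$, $v\in\operatorname{ran}A$, and $s:\mathbb{R}\to\mathbb{R}$ is increasing and bi-Lipschitz.*

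*(ii) For all $x\in R$ and $z\in S$, one has $A(x-z)\in\mathbb{R}_{++}F(x)$.*

*(iii) If $z\in\operatorname{ri}S$, then $z+v\in R$ for all sufficiently small $v\in\operatorname{ran}A$.*

**Proof.** If $E=\{0\}$, every minimal set is a single solution and we take $A=0$. Otherwise, we may assume that $0\in\operatorname{ri}S$.

Let $y\in R\setminus S$, and take a bounded complete trajectory through $y$. It lies on a sphere with center $0$ and in a translate of $E$. By Lemma 3(ii), any limit $u$ of the corresponding difference quotients satisfies

$$u\in F(y)\cap E,\qquad u\neq0,\qquad\langle u,y\rangle=0. \tag{10}$$

Since $S\cap E=\{0\}$, Proposition 8 allows us to choose such a vector $u(p)$ for every small $p\in E\setminus\{0\}$. Pseudomonotonicity of $F$ then gives the hypothesis of Lemma 9. Let $A$ be the resulting map, extended by $0$ on $E^\perp$. Then $\operatorname{ran}A=E$, $S\subseteq\ker A$, and (iii) holds.

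Now let $y\in R\setminus S$ be arbitrary, and let $u$ satisfy (10). If $c$ is the center of a minimal set containing $y$, then $y-c\in E\setminus\{0\}$, so $Ay=A(y-c)\neq0$. For small $q\in E\setminus\{0\}$, pseudomonotonicity yields

$$\langle u,q\rangle\ge0\ \Rightarrow\ \langle u,q-y\rangle\ge0\ \Rightarrow\ \langle Aq,q-y\rangle\ge0\ \Rightarrow\ \langle Ay,q\rangle\ge0.$$

Thus $u$ is a positive multiple of $Ay$. This proves (ii), the case $x\in S$ being trivial.

Finally, consider a nonconstant bounded complete trajectory. It lies in a minimal set $M$ disjoint from $S$. By what we just proved, $\dot x(t)=-\lambda(t)Ax(t)$ almost everywhere, where $\lambda(t)=\|\dot x(t)\|/\|Ax(t)\|$. The speed is bounded. On $M$, both $\|Ax\|$ and $\operatorname{dist}(0,F(x))$ are bounded away from $0$, the latter because $F$ has closed graph. So $\lambda$ lies between two positive constants. With $s(t)=\int_0^t\lambda$, the curve $e^{s(t)A}x(t)$ is constant. This gives (i), with $c=c(M)$ and $v=x(0)-c$. ■

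The closure of $\{e^{sA}:s\in\mathbb{R}\}$ is a compact connected abelian group of orthogonal matrices, of dimension at most $\frac12\operatorname{rank}A$. Hence every minimal set is a point or a flat torus, of dimension at most $(n-\dim S)/2$. In $\mathbb{R}^3$ it is a point or a round circle. Conversely, every motion of the form $c+e^{-tA}v$ occurs, namely for $T(x)=A(x-c)$.

The existence of a Minty solution would not suffice for such a result. If $W$ is any continuous vector field tangent to the unit sphere, then $0$ is a Minty solution for $T(x)=\|x\|W(x/\|x\|)$, $T(0)=0$. Nor does quasimonotonicity suffice, that is, Definition 1 with a strict first inequality.

**Example 11** Let $\nu(\theta)=(\cos\theta,\sin\theta)$ and, for small $\varepsilon>0$,

$$x(\theta,r)=(r+\varepsilon\cos3\theta)\,\nu(\theta)-3\varepsilon\sin3\theta\ \nu'(\theta),\qquad1\le r\le2.$$

These are coordinates on an annulus, and $\partial_\theta x=(r-8\varepsilon\cos3\theta)\nu'(\theta)$. Let $\varphi$ be smooth, positive on $(1,2)$ and zero elsewhere. Put $T(x(\theta,r))=\varphi(r)\nu'(\theta)$, and $T=0$ outside the annulus. The function

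$$\delta\mapsto\langle\nu'(\theta),\,x(\theta+\delta,r')-x(\theta,r)\rangle$$

vanishes at $0$ and $\pm\pi$, and its derivative has the sign of $\cos\delta$. So it has the sign of $\sin\delta$. Hence $T$ is quasimonotone on $\mathbb{R}^2$, and pseudomonotone on the open annulus. The curves $r=\text{const}$, $1<r<2$, are periodic trajectories with nonconstant curvature. Thus rigidity cannot be derived from the pseudomonotonicity inequalities on the limit set alone.

# 4 The projection and proximal point algorithms

We call a sequence $\{x_k\}\subseteq K$ *admissible* if it satisfies (2) with $t_k>0$ and $\sum_kt_k=\infty$, according to one of the following rules.

**Projection algorithm.** $u_k\in T(x_k)$ for all $k$, and $\sum_kt_k^2\|u_k\|^2<\infty$. We put $\eta_k=t_k\|u_k\|$.

**Proximal point algorithm.** $u_k\in T(x_{k+1})$ for all $k$. We put $\eta_k=\|x_{k+1}-x_k\|$.

The first rule is the iteration studied in [7, 8]. The second is the algorithm of [14, Section 4] with $f=\frac12\|\cdot\|^2$, but with no positive lower bound on the parameters. No restriction is placed on the choice of $u_k$ within the indicated set.

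By (1), for $z\in S$ we have $\|x_{k+1}-z\|^2\le\|x_k-z\|^2\pm\eta_k^2$, with the plus sign for the first rule and the minus sign for the second. So in both cases

$$\|x_{k+1}-x_k\|\le\eta_k,\qquad\sum_k\eta_k^2<\infty,\qquad\|x_k-z\|\text{ converges for every }z\in S. \tag{11}$$

Let $M$ be a minimal set that is not a point, with center $c$. For $y\in M$, let $\gamma_y$ be the curve $s\mapsto c+e^{-sA}(y-c)$, parametrized by arc length with $\gamma_y(0)=y$. Its curvature $\kappa>0$ is constant and does not depend on $y$.

**Lemma 12** *Let $\{x_k\}$ be admissible, and let $y$ be a point of $M$ nearest to $x_j$. Assume that*

$$\varepsilon_j:=\Big(\operatorname{dist}(x_j,M)^2+3\sum_{k\ge j}\eta_k^2\Big)^{1/2}\le\frac1{8\kappa}.$$

*Then there are numbers $\tau_k$, $k\ge j$, such that $\tau_j=0$, $|\tau_{k+1}-\tau_k|\le2\eta_k$ and $\|x_k-\gamma_y(\tau_k)\|\le\varepsilon_j$.*

**Proof.** Write $y_k=\gamma_y(\tau_k)$ and $d_k=\|x_k-y_k\|$. We construct $\tau_k$ inductively so that

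$$\langle\gamma_y'(\tau_k),x_k-y_k\rangle=0,\qquad d_k^2\le d_j^2+3\sum_{j\le i<k}\eta_i^2. \tag{12}$$

This holds for $k=j$. By Theorem 10(ii) and pseudomonotonicity, the equality in (12) implies

$$\langle u,x_k-y_k\rangle\ge0\quad\text{for all }u\in F(x_k). \tag{13}$$

Given $\tau_k$, consider $\psi(\tau)=\frac12\|x_{k+1}-\gamma_y(\tau)\|^2$ on the interval $|\tau-\tau_k|\le2\eta_k$. There $\|x_{k+1}-\gamma_y(\tau)\|\le4\varepsilon_j\le1/(2\kappa)$, so $\psi''\ge1/2$. Also $|\psi'(\tau_k)|\le\eta_k$. Hence $\psi$ has a critical point $\tau_{k+1}$ in this interval, at which it is minimal. This gives the equality in (12) for $k+1$, and $d_{k+1}\le\|x_{k+1}-y_k\|$.

For the projection algorithm, (13) gives

$$d_{k+1}^2\le\|x_k-t_ku_k-y_k\|^2\le d_k^2+\eta_k^2.$$

For the proximal point algorithm, put $\Delta=x_k-x_{k+1}\in t_kF(x_{k+1})$. Using (13) for $k+1$, we get

$$d_k^2=\|x_{k+1}-y_k\|^2+2\langle\Delta,x_{k+1}-y_k\rangle+\eta_k^2\ge d_{k+1}^2+2\langle\Delta,y_{k+1}-y_k\rangle+\eta_k^2\ge d_{k+1}^2-3\eta_k^2.$$

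This completes the induction. ■

**Theorem 13** *Assume (H), and let $A$ be as in Theorem 10. For every admissible sequence there are $c\in S$, $v\in\operatorname{ran}A$ and real numbers $s_k$ such that*

$$x_k-\left(c+e^{-s_kA}v\right)\to0.$$

*The set of limit points of $\{x_k\}$ is the whole closure of $\{c+e^{sA}v:s\in\mathbb{R}\}$, and $c$ is the center of the smallest ball containing it. The same holds, as $t\to\infty$, for every trajectory defined on $[0,\infty)$.*

**Proof.** If some limit point is a solution, the sequence converges to it by (11), and we take $v=0$. Assume that no limit point is a solution.

Then $t_k\to0$. Otherwise we could pass to the limit in

$$(x_k-x_{k+1})/t_k-u_k\in N_K(x_{k+1})$$

along a subsequence with $t_k$ bounded away from $0$, and obtain a solution. Hence the tails of the polygon through the points $x_k$ are $\varepsilon$-polygons with $\varepsilon\to0$. By Lemma 3(i), applied to its shifts in time, the set of limit points is invariant. It contains a minimal set $M$, which is not a point. Put $c=c(M)$.

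We have $\liminf_j\varepsilon_j=0$, so Lemma 12 gives $\operatorname{dist}(x_k,M)\to0$. Thus $M$ is the set of all limit points, and $\varepsilon_j\to0$.

It remains to show that the sequence follows a single orbit in $M$. By Theorem 10, $M$ is a flat torus. Let $\pi:\mathbb{R}^d\to M$ be its locally isometric covering, with lattice $\mathcal L$. The curves $\gamma_y$ lift to lines with a common unit direction $a$. Let $w_k\in M$ be nearest to $x_k$, and choose $\xi_k$ with $\pi(\xi_k)=w_k$ and $\xi_{k+1}-\xi_k\to0$.

For large $j$, apply Lemma 12 with $y=w_j$. For $k\ge j$ we obtain $\|\pi(\xi_k)-\pi(\xi_j+\tau_ka)\|\le2\varepsilon_j$. So the vector

$$\zeta_k=\xi_k-\xi_j-\tau_ka$$

lies within $C\varepsilon_j$ of $\mathcal L$, where $C$ depends only on $M$. We have $\zeta_j=0$, and the increments of $\zeta_k$ are uniformly small when $j$ is large. Therefore $\|\zeta_k\|\le C\varepsilon_j$ for all $k\ge j$. It follows that the components of $\xi_k$ orthogonal to $a$ form a Cauchy sequence. If $\xi$ is their limit, then $x_k-\pi(\xi+\langle\xi_k,a\rangle a)\to0$. We take $v=\pi(\xi)-c$.

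For a trajectory, the set of limit points again contains a minimal set $M$, and $\operatorname{dist}(x(t),M)\to0$ by Lemma 4. Suppose that $M$ is not a point. For large $t_0$, let $y\in M$ be nearest to $x(t_0)$. The implicit function theorem gives $\tau(t)$ with

$$\tau(t_0)=0,\qquad\langle\gamma_y'(\tau(t)),x(t)-\gamma_y(\tau(t))\rangle=0,\qquad|\dot\tau|\le2\|\dot x\|.$$

As in (13), $\|x(t)-\gamma_y(\tau(t))\|$ is nonincreasing, so $\tau$ is defined for all $t\ge t_0$. This replaces Lemma 12. The lifting argument now applies to the values of $x$ at times increasing to infinity with gaps tending to $0$. ■

For monotone maps, the center is the limit of the time averages [4, 8]. This is false for pseudomonotone maps. Let $J$ be the rotation of the plane by a right angle, and let $T(x)=(2+x_1)Jx$ on the unit disc. The only solution is $0$, but the time average of $x_1$ along the unit circle is $\sqrt3-2$. Theorem 10 suggests averaging with respect to length instead.

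**Theorem 14** *Assume (H), with $T$ single valued (hence continuous). Let $\{x_k\}$ be admissible, let $c\in S$ be as in Theorem 13, and put $\ell_k=\|x_{k+1}-x_k\|$. If $\sum_k\ell_k<\infty$, then $x_k\to c$. Otherwise,*

$$\frac{\sum_{k\le N}\ell_kx_k}{\sum_{k\le N}\ell_k}\to c.$$

**Proof.** If the sequence converges, both assertions are clear. Assume that it does not, so that $\alpha:=\|Av\|>0$. Let $M$ be its set of limit points and $X$ the polygon through the points $x_k$. We claim that, as $t\to\infty$,

$$\int_t^{t+1}\left(\|\dot X\|\,A(X-c)+\alpha\dot X\right)\to0,\qquad\liminf\int_t^{t+1}\|\dot X\|>0. \tag{14}$$

Take any sequence of shifts $X_j$ of $X$ by times tending to infinity. Passing to a subsequence, $X_j$ converges locally uniformly to a complete trajectory $x$ in $M$, and $\dot X_j\to\dot x$ weakly in $L^2(0,1)$. The corresponding step functions $U_j$, with values $u_k$, converge uniformly to $T(x)$ on $[0,1]$.

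From (2) and $x_k\in K$ we get $\|\dot X_j\|^2\le-\langle U_j,\dot X_j\rangle$. Together with (3), this gives

$$\limsup_j\int_0^1\|\dot X_j\|^2\le-\int_0^1\langle T(x),\dot x\rangle=\int_0^1\|\dot x\|^2.$$

Hence $\dot X_j\to\dot x$ strongly. By Theorem 10, $\dot x\ne0$ and $\|\dot x\|A(x-c)+\alpha\dot x=0$ almost everywhere. This proves (14).

Since $X$ is bounded, (14) shows that $A\int_0^t(X-c)\|\dot X\|=o(t)$, while the length $\int_0^t\|\dot X\|$ grows at least linearly. The component of $X(t)-c$ in $\ker A$ tends to $0$. So the length averages of $X$ converge to $c$. They differ from the averages in the statement by $o(1)$, because $\ell_k\to0$. ■

# 5 Maximum principle sufficiency and convergence

We can now say exactly when these methods converge.

**Theorem 15** *Under (H), the following are equivalent:*

*(i) Every admissible sequence converges to a solution.*

*(ii) Every trajectory on $[0,\infty)$ converges to a solution.*

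*(iii) No periodic trajectory traces a Euclidean circle.*

*(iv) The matrix $A$ of Theorem 10 is zero.*

**Proof.** By Theorem 13, (iv) implies (i) and (ii). Clearly (ii) implies (iii). If $A\neq0$, it has an invariant plane in $\operatorname{ran}A$, and parts (i) and (iii) of Theorem 10 give circular trajectories. So (iii) implies (iv).

Finally, suppose that a periodic trajectory traces a circle $M$. By Proposition 5(i), $M$ is minimal, so it has positive distance from $S$. Run the projection algorithm from $x_0\in M$ with

$$t_k=\frac{\delta}{(k+1)\max\{1,\|u_k\|\}}.$$

The sequence is bounded by (1), so it is admissible. For small $\delta$, Lemma 12 keeps it away from $S$. Thus (i) implies (iii). ■

Let $x\in R$ and $z\in S$. By Theorem 10(ii) there are $x^*\in T(x)$ and $w\in N_K(x)$ with $\langle x^*+w,x-z\rangle=0$. Both $\langle x^*,x-z\rangle$ and $\langle w,x-z\rangle$ are nonnegative, so both vanish. Hence

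$$S\subseteq R\subseteq\Lambda(z). \tag{15}$$

MaxPS requires the outer sets in (15) to coincide, whereas convergence requires only $R=S$. If convergence is required on every compact convex subset, the resulting condition can be stated without reference to dynamics.

**Definition 16** *A closed two-dimensional disc $D\subseteq K$ with center $z$ is a vortex of $T$ if $S(T,D)=\{z\}$ and every $x\in D$ has some $x^*\in T(x)$ with $\langle x^*,x-z\rangle=0$.*

Thus a vortex is a disc on which MaxPS fails as badly as possible: the solution set is the center, and $\Lambda(z)$ is the whole disc.

**Corollary 17** *Let $K\subseteq\mathbb{R}^n$ be closed and convex, and let $T$ be pseudomonotone and usc on $K$, with nonempty, convex, compact values. The following are equivalent:*

*(i) For every nonempty compact convex set $C\subseteq K$, every admissible sequence for $(T,C)$ converges to a point of $S(T,C)$.*

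*(ii) $T$ has no vortex.*

**Proof.** By (F1), each such pair $(T,C)$ satisfies (H). Suppose that (i) fails for $C$. By Theorem 15, the matrix $A$ of $(T,C)$ is nonzero. Take $z\in\operatorname{ri}S(T,C)$ and an invariant plane $\Pi\subseteq\operatorname{ran}A$. By Theorem 10(iii), a small disc $D\subseteq z+\Pi$ with center $z$ lies in the set $R$ of $(T,C)$. By (15), it lies in $\Lambda(z)$.

Clearly $z\in S(T,D)$. If $p\in S(T,D)$, then pseudomonotonicity and Theorem 10(ii) give

$$0\le\langle A(x-z),x-p\rangle=\langle A(x-z),z-p\rangle\quad\text{for all }x\in D.$$

As $A$ maps $\Pi$ onto itself, $p=z$. Thus $D$ is a vortex.

Conversely, let $D$ be a vortex with center $z$. Run the projection algorithm on $D$ from $x_0\neq z$, with $t_k=1/(k+1)$ and with $u_k\in T(x_k)$ orthogonal to $x_k-z$. The map $P_D$ is the projection onto the plane of $D$ followed by a radial projection. Hence $\|x_k-z\|$ is nondecreasing, and the sequence does not converge to $z$. ■

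Corollary 17 is the counterpart, for convergence, of the characterization of pseudomonotone$_*$ maps by MaxPS in [14, Corollary 8]. A pseudomonotone$_*$ map has no vortex, but the converse is false. The monotone map $T(x_1,x_2)=(x_1+x_2,-x_1)$ has $0$ as its only zero, and $\Lambda(0)$ is the $x_2$-axis. So it violates the CPP and has no vortex.

The proofs use finite dimension in Propositions 7 and 8, and the Euclidean distance in Lemma 4. We do not know whether Theorem 10 holds for compact invariant sets in a Hilbert space, or whether Corollary 17 holds for general Bregman distances.
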